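# The Price of Not Stopping in Coordinated Vehicle Platooning: A Scheduling Guarantee and Matching Planar Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route-then-schedule methods for vehicle platooning first assume that all vehicles sharing a road can platoon on it, and then look for departure times. We ask how much of the presumed saving can be realized when departure times are flexible but vehicles may not stop en route. For shortest routes on a two-way network of treewidth $k$, the worst-case fraction is $\Theta(1/k^2)$, regardless of the sizes of the fleet and the network. For routes made of $q$ shortest paths, it is $\Theta(1/(qk^2))$. A spanning-forest algorithm attains this fraction. The matching instances are planar and have maximum degree four, and their entire presumed saving could be realized if stops were allowed.

## 1 Introduction

Vehicles that travel in a platoon save fuel, but they must reach a common road at a common time. Bhoopalam et al. (2018) survey the resulting planning problems. Larsson et al. (2015) study a routing model without timing, in which all vehicles assigned to a road form one platoon. Luo and Larson (2020) use this model as the route-design problem (RDP) of an iterative method for the coordinated vehicle platooning problem (CVPP). The RDP routes are passed to a scheduling problem (SP), in which a vehicle can delay its departure but cannot stop afterward.

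The RDP gives a lower bound on fuel consumption. In discussing their experiments, Luo and Larson (2020, Section 4.4) describe the fuel cost as tending to this bound when the time windows widen. Wide windows, however, leave a second obstacle in place. Each vehicle has only one departure time with which to keep all of its appointments. This paper determines how large the resulting loss can be.

The closest work is that of Luo (2022). When the union of the routes is an oriented tree, he places all vehicles on a common relative time axis. With wide windows and no limit on platoon size, nothing is then lost. He also identifies cycles as the obstacle and treats them heuristically. We know of no earlier guarantee independent of fleet size for networks with cycles.

Several ideas used here come from earlier work:

- Van de Hoef et al. (2015, 2018) coordinate vehicles on unique shortest paths and organize them around leaders by pairwise plans.
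- Measuring total overlap by a maximum spanning tree of pairwise overlaps goes back to Hunter (1976).
- Krauthgamer and Zondiner (2012) show that distances among $t$ terminals in treewidth $k$ are preserved by a minor with $O(k^3t)$ nodes. We borrow their division of the graph into pieces with small boundaries, and their use of independent lengths to force a forest. A bound on the number of nodes does not suffice here, because one arc may carry many vehicles.
- Our instances draw on lattice lines as unique shortest paths (Coppersmith and Elkin 2006), on the Stern–Brocot recursion, and on metrics that count crossings with curves (Alexander 1978).

### 1.1 Description of the Price of Not Stopping

We are given a road network and a route for each vehicle. The *presumed saving* is the platooning benefit that the RDP objective credits to these routes. The *realized saving* is the optimal value of the SP. The *price of not stopping* is the ratio of the first to the second when the time windows are wide.

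### 1.2 Contributions and Organization of the Paper

We determine the worst-case price up to an absolute constant. The upper bound rests on a covering property of shortest paths that may be of independent interest. The lower bound rests on a planar network of treewidth $O(K)$ in which $2K^2$ unique shortest paths have $K^4$ separate two-vehicle meetings.

Section 2 gives the model, the algorithm, and its guarantee (Theorem 1). Section 3 gives the matching instances (Theorem 2) and shows that every network of large treewidth admits a large price. Section 4 discusses limitations. Proofs are collected in Appendices A and B.

## 2 Problem Formulation and Scheduling Methodology

Section 2.1 fixes the notation. Section 2.2 shows that the RDP bound need not be attained, and Section 2.3 presents the algorithm.

### 2.1 A Formal Problem Description

The network is a connected undirected graph $G$. Its edges are *roads*, and each road gives two directed *arcs*. Routes are simple directed paths.

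| Symbol | Definition |
|---|---|
| $n$, $R_v$ | number of vehicles, and route of vehicle $v$ |
| $C_e$, $T_e$ | positive fuel cost and travel time of arc $e$ |
| $m_e$ | number of routes containing arc $e$ |
| $\sigma^l$, $\sigma^f$ | nonnegative saving rates of lead and trailing vehicles |
| $\sigma$ | $\sigma^l+\sigma^f$, assumed positive |
| $\lambda\ge2$ | maximum platoon size |
| $\tau$ | longest travel time of a route |

The presumed saving is
$$U=\sum_{e:\,m_e\ge2}\bigl(\sigma^l+\sigma^f(m_e-1)\bigr)C_e .$$
In the SP, each vehicle chooses a departure time from an interval and drives without stopping. Vehicles that enter an arc $e$ simultaneously can be divided into platoons. A platoon of size $j$, where $2\le j\le\lambda$, saves $(\sigma^l+\sigma^f(j-1))C_e$. Let $S$ be the largest possible total saving.

A *tree decomposition* of $G$ is a tree of node sets, called bags. The two ends of every road lie in a common bag, and the bags containing any given node form a nonempty subtree. The *treewidth* is the least $k$ for which bags of size at most $k+1$ suffice.

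**Definition 1.** Fix positive road lengths $w$, which need not be related to $C$ or $T$. A *leg* is a directed path that is the unique $w$-shortest path between its ends. A route *has at most $q$ legs* if it is a concatenation of at most $q$ legs.

Ties can be broken by perturbing $w$. The case $q=1$ is shortest-path routing, and each via-point adds one leg. In the 40 instances of Luo and Larson (2020), which have up to 800 vehicles, the RDP never takes more than 15 vehicles off their shortest paths.

### 2.2 An Illustrative Example

Let $\sigma\le1/5$. Take a ring on nodes $0,\dots,8$ with unit roads, and add chords $\{0,4\}$, $\{3,7\}$, $\{6,1\}$ of length $4-2\sigma/3$. Costs and times equal lengths. Three vehicles travel $0\to4$, $3\to7$, and $6\to1$.

Each vehicle can take its chord or a ring route of length 4. Any other route has length at least 5, so it adds at least $5(1-\sigma)\ge4$ to the total cost and is not used in an optimum. Each ring route is a detour of $2\sigma/3$, and any two ring routes share one arc.

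The RDP therefore puts all three vehicles on the ring and reports a net gain of $3\sigma-2\sigma=\sigma$. The three meetings would require departure times with
$$t_2=t_1+3,\qquad t_3=t_2+3,\qquad t_1=t_3+3,$$
so at most two can occur. With one, two, or three vehicles on the ring, the true net gain is at most $-2\sigma/3$, $-\sigma/3$, or $0$, respectively.

Thus the CVPP gains nothing, however wide the windows. No fraction of the RDP's gain net of detours can be guaranteed in general, so we compare $S$ and $U$ on the same routes. For fuel-shortest routes there are no detours, and both quantities are net gains.

### 2.3 A Spanning-Forest Scheduling Method

Assume that some interval $[t_0-\tau,t_0+\tau]$ lies in every departure window. This holds whenever the deadlines are late enough.

**Algorithm 1.**

1. For each pair of vehicles $u,v$, find a directed path $P_{uv}$ of greatest fuel cost that lies in both routes. Let $W_{uv}$ be its cost.
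2. Find a maximum-weight forest $F$ among the pairs with $W_{uv}>0$.
3. Root each tree of $F$, and divide its edges into two classes by the parity of their depth. Keep the heavier class, which is a union of disjoint stars.
4. Let star centers and isolated vehicles depart at $t_0$. Let each leaf $v$ with center $u$ depart so as to enter $P_{uv}$ together with $u$.
5. On each arc, pair off the vehicles that enter it simultaneously.

The algorithm needs neither $w$ nor a tree decomposition. Its analysis uses the following property.

**Definition 2.** Let $\mathcal P$ be a family of legs, with repetitions allowed. An arc of $P\in\mathcal P$ is *shared* if it lies in another member. The *cover number* $c(P)$ is the least number of other members that together contain all shared arcs of $P$.

**Proposition 1.** There is an absolute constant $c_0$ such that every family $\mathcal P$ of legs in a network of treewidth at most $k$ satisfies
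$$\sum_{P\in\mathcal P}c(P)\le c_0k^2|\mathcal P|.$$

Proposition 1 and the next theorem are proved in Appendix A.

**Theorem 1.** Suppose that $G$ has treewidth at most $k$ and every route has at most $q$ legs. Algorithm 1 returns a feasible solution of the SP in polynomial time, and the following hold.

(a) The solution saves at least $U/(4c_0qk^2)$.

(b) If $q=1$, it also saves at least $U/(2n)$.

## 3 Worst-Case Instances of the Scheduling Problem

We now show that no schedule can improve the order of this guarantee. Both results of this section are proved in Appendix B.

### 3.1 Matching Planar Instances

**Theorem 2.** Let $K,q\ge1$ be integers. There is a planar network with maximum degree at most four, treewidth less than $20K$, and $C=T=w$, together with $n=2K^2$ routes of at most $q$ legs, such that the following hold for all saving rates.

(a) For all time windows and all $\lambda$, we have $S\le4U/(qK^2)$.

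(b) If each vehicle may stop at $s$ intermediate nodes, the saving is still at most $4(s+1)U/(qK^2)$.

(c) With unrestricted stops, late enough deadlines, and $\lambda\ge n$, the saving $U$ is attained.

Taking $K=\lfloor k/20\rfloor$ shows that **the worst-case price of not stopping is $\Theta(qk^2)$** for $k\ge20$, on planar and on general networks alike. For at most $n$ vehicles on shortest routes, the two theorems give $\Theta(\min\{n,k^2\})$.

**Remark 1.** The instances do not depend on the saving rates. If $q=1$ and $\sigma$ is small enough, every detour costs more than all platooning can save. The RDP and the CVPP then both choose the given routes. In that case, part (a) compares the gain reported by the RDP with the gain of an optimal CVPP solution.

### 3.2 Networks of Large Treewidth

**Proposition 2.** If $G$ has a $3m\times3m$ grid minor, then there are lengths $C=T=w$ on $G$ and $2m$ unique shortest routes with $S\le2U/m$.

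Robertson et al. (1994) show that a graph with no $g\times g$ grid minor has treewidth bounded by a function of $g$, and at most $6g-5$ if the graph is planar. Take the worst case over lengths and shortest routes. Then a class of networks has bounded price if and only if it has bounded treewidth. Moreover, the price of *every* planar network of treewidth $k$ lies between $\Omega(k)$ and $O(k^2)$.

## 4 Concluding Remarks

Wide time windows do not close the gap between routing and scheduling, and the worst-case size of the remaining gap is governed by treewidth. Our constants are large, so the bounds are not numerical predictions for a particular highway system. The instances also use the model's requirement of exact simultaneity, and speed adjustments could reduce their price.

Theorem 2 concerns prescribed routes, which we have shown to be RDP-optimal only for $q=1$ and small saving rates. For fixed rates, the worst-case price on RDP-optimal routes remains open.

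## Appendix A Supplement of Section 2

### A.1 A Counting Lemma for Layered Networks

Let $\mathcal T$ be a rooted tree with $N$ nodes, and let $\kappa\ge2$. Form an acyclic digraph $D$ with a *layer* of $\kappa$ vertices for each node of $\mathcal T$, and with all arcs from each layer to its parent layer. The arcs have arbitrary lengths.

The lemma below bounds the count per path independently of the depth of $\mathcal T$. Its use of boundedly many states is in the spirit of Colcombet's (2007) factorizations of trees.

**Lemma 1.** Consider $p$ paths in $D$, called *tracks*, each the unique shortest path between its ends. On each track choose arc-disjoint subpaths, called *segments*, each having at least one arc and contained in no other track. Then the total number of segments is $O(\kappa^2N+p\kappa\log\kappa)$.

*Proof.* Perturb the lengths slightly, so that the tracks remain unique shortest paths and distinct nontrivial paths have distinct lengths. Let $\Lambda$ be the least power of two that is at least $3\cdot\kappa!$.

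For each $L\in\{1,2,4,\dots,\Lambda\}$, choose a residue class of depths modulo $L$ that contains at most $N/L$ nodes of $\mathcal T$. Call these layers and their vertices *$L$-marked*.

**Short segments.** Consider the segments with more than $L/2$ and at most $L$ arcs. For such a segment, find the last $L$-marked vertex of its track at or before its start. Call the next $2L$ arcs of the track its *window*. The window contains the segment.

A window fails to exist only if the segment starts within the first $L$ arcs of the track or lies within the last $2L$ arcs. This excludes at most five segments per track.

A window is determined by its two ends, so there are at most $\kappa^2N/L$ windows. A window containing a segment lies in only one track, and it contains at most three of the segments under consideration. Summing over $L$, the number of segments with at most $\Lambda$ arcs is at most
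$$6\kappa^2N+5p(1+\log_2\Lambda).\tag{1}$$

**States.** A *state* is an ordered list $(b_1,\dots,b_j)$ of distinct vertices of one layer, with $j\ge1$. Each layer has fewer than $3\cdot\kappa!\le\Lambda$ states.

Given a state, define $Q_1,\dots,Q_j$ successively: $Q_i$ is the shortest path from $b_i$ to the root layer that is vertex-disjoint from $Q_1,\dots,Q_{i-1}$. These paths exist because consecutive layers are completely joined. Call $Q_j$ the *prediction* of the state.

Outside the root layer, the second vertices of $Q_1,\dots,Q_j$ form the *successor* state. By induction on $i$, the paths of the successor are the $Q_i$ with their first arcs removed.

We assign states along a track. At its first vertex $b$, the state is $(b)$. If the next arc agrees with the prediction, pass to the successor. Otherwise call the arc a *deviation*, pass to the successor, and append the track's new vertex.

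We claim that the last entry is always the track's current vertex, and that the rest of the track avoids $Q_1,\dots,Q_{j-1}$. Only a deviation needs checking. Suppose that the track met $Q_j$ again after deviating from it. Its intervening subpath would be strictly shorter than the corresponding part of $Q_j$, and would avoid $Q_1,\dots,Q_{j-1}$. This contradicts the choice of $Q_j$.

So after the deviation the track avoids all of $Q_1,\dots,Q_j$. The appended vertex is therefore new, and the claim persists. Each deviation lengthens the list, so a track has at most $\kappa-1$ deviations.

**Long segments.** Extend each segment with more than $\Lambda$ arcs backward to the last $\Lambda$-marked vertex at or before its start. Every long segment has a marked vertex strictly after its start. Hence on each track the extension exists for every long segment except possibly the first, the added pieces are arc-disjoint, and the extended segments start in different layers.

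Each deviation lies in at most two extended segments of its track. After discarding at most $2\kappa-1$ long segments per track, we are left with extended segments that contain no deviation. Each is an initial part of the prediction of its starting state.

If two of them had the same starting state, they would belong to different tracks and one would contain the other. This is excluded by the definition of a segment. So at most $(N/\Lambda)\Lambda=N$ remain. Adding $N+(2\kappa-1)p$ to (1) proves the lemma. ∎

### A.2 Proof of Proposition 1

Put $\kappa=k+1$ and $p=|\mathcal P|$. Since $c(P)\le p$, we may assume $p\ge\kappa^2$.

A subpath of a leg is determined by its ordered pair of ends. Since road lengths are symmetric, the common arcs of two legs form a subpath of both. Call a subpath of $P$ *private* if it has at least one arc and lies in no other member.

**Witnesses.** Take the first uncovered shared arc of $P$, and cover it by another member that follows $P$ as far as possible. Repeat until all shared arcs are covered. Call the selected arcs the *witnesses* of $P$.

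There are at least $c(P)$ witnesses, and no other member contains two of them. In particular, a subpath of $P$ containing two witnesses is private. We bound the total number of witnesses.

**Parts.** By duplicating bags, obtain a rooted tree decomposition with bags of size at most $\kappa$ and at most two children per bag. Arrange also that the $2p$ ends of the legs are assigned to distinct bags containing them. Assign each road to one bag containing both its ends.

Group the bags from the leaves upward. Join each bag to the unfinished groups of its children. Finish the group if it holds at least $\kappa^2$ assigned ends, has two finished groups directly below it, or contains the root.

The finished groups, called *parts*, form a rooted tree $\mathcal T$. Each part has at most two children and fewer than $2\kappa^2$ assigned ends. At most $2p/\kappa^2$ parts hold $\kappa^2$ or more ends, and these include every nonroot leaf. Parts with two children are fewer than leaves. The number of parts therefore satisfies
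$$N\le4p/\kappa^2+1\le5p/\kappa^2.\tag{2}$$

Let $B_x$ be the top bag of part $x$. Let $\partial_x$ be the union of $B_x$ and the top bags of the children of $x$, so that $|\partial_x|\le3\kappa$. Consider a path in $G$ from a node in a bag of part $y$ to a node in a bag of part $y'$. The separation property of tree decompositions gives two facts.

- **(S1)** If exactly one of $y,y'$ lies in the subtree rooted at $x$, the path meets $B_x$.
- **(S2)** If $y\ne y'$ and $x$ lies on the path from $y$ to $y'$ in $\mathcal T$, ends included, the path meets $\partial_x$.

Let $P\langle x\rangle$ be the subpath of $P$ from its first to its last node in $\partial_x$, taken to be empty if there is no such node. Call $x$ *active for $P$* if an end of $P$ is assigned to $x$ or if $P\langle x\rangle$ is private.

Private subpaths of different members have different ordered pairs of ends. Hence each part is active for at most $2\kappa^2+9\kappa^2=11\kappa^2$ members. If $x$ is inactive for $P$, then $P\langle x\rangle$ contains at most one witness of $P$.

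The *spine* of $P$ is the path in $\mathcal T$ between the parts to which its ends are assigned. Let $e$ be a witness whose road is assigned to part $y$, and let $\pi$ be the path in $\mathcal T$ from $y$ to the nearest part of the spine. Applying (S2) before and after $e$ gives
$$e\in P\langle x\rangle\quad\text{for every inactive }x\in\pi.\tag{3}$$
We distinguish three cases.

**Case 1: $y$ is active for $P$.** Choose another member $Q$ containing $e$. If $Q$ has an end assigned to $y$, label $e$ by $Q$. Otherwise $e\in Q\langle y\rangle$ by (S2), and we label $e$ by the ordered pair of ends of $Q\langle y\rangle$.

Two witnesses with the same label would lie in a common member other than $P$. So each active pair $(P,y)$ accounts for at most $11\kappa^2$ witnesses, and this case contributes at most $121\kappa^4N$.

**Case 2: $y$ is inactive, but $\pi$ contains an active part.** Some inactive $x\in\pi$ is adjacent to an active part. By (3), $e$ is the only witness in $P\langle x\rangle$. Each part has at most three neighbors, so this case contributes at most $33\kappa^2N$.

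**Case 3: every part of $\pi$ is inactive.** Attach $e$ to the spine part $x$ at the end of $\pi$. By (3), $e$ is the only witness in $P\langle x\rangle$.

At most one witness is attached to the highest part of the spine. Removing that part leaves a *rising side*, which starts at the part holding the origin, and a *falling side*. Either may be empty. Reversing all legs exchanges the two sides, so it suffices to count on rising sides.

For $x$ on the rising side, let $P(x)$ be the first node of $P$ in $B_x$. By (S1), these nodes exist and occur along $P$ in the order of the parts, possibly with repetitions.

Form $D$ as in Section A.1, using disjoint copies of the bags $B_x$, padded to size $\kappa$, as layers. The nodes $P(x)$ define the track of $P$. Give an arc of $D$ that is used by a track the $w$-distance between its ends. Give every other arc a length exceeding the total length of $G$.

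We check that each track is a unique shortest path. Let $b_0,\dots,b_r$ be a path of no greater length with the same ends, passing through layers $y_0,\dots,y_r$. It uses only arcs of tracks. Since $P$ is a unique shortest path, the nodes $b_i$ lie on $P$ in order.

The arc from $b_{i-1}$ to $b_i$ belongs to some track, so the shortest path between these two nodes meets $B_{y_i}$ only at $b_i$. Thus $b_{i-1}=P(y_{i-1})$ implies $b_i=P(y_i)$. By induction, the competing path is the track of $P$.

Now let $e_1,\dots,e_t$ be the witnesses attached to the rising side of $P$, at parts $x_1,\dots,x_t$ listed upward.

- If $j<i$, then $e_i$ is assigned outside the subtree of $x_j$. By (S1), $P(x_j)$ precedes $e_i$.
- If $j>i$, then $e_i$ is assigned inside that subtree and the destination is assigned outside it. So a node of $B_{x_j}$ follows $e_i$. No node of $B_{x_j}$ precedes $e_i$, since $P\langle x_j\rangle$ would then contain both $e_i$ and $e_j$. Hence $P(x_j)$ follows $e_i$.

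The subpath from $P(x_i)$ to $P(x_{i+3})$ therefore contains two witnesses and is private. The corresponding piece of the track lies in no other track. Taking $i=1,4,7,\dots$ gives at least $(t-3)/3$ arc-disjoint segments. By Lemma 1, Case 3 contributes $O(\kappa^2N+p\kappa\log\kappa)$.

By (2), the three cases together contribute $O(\kappa^2p)$. ∎

### A.3 Proof of Theorem 1

Every departure time in Step 4 is within $\tau$ of $t_0$, so the schedule is feasible. Each step takes polynomial time.

Suppose that an arc lies on $P_{uv}$ for $j$ leaves $v$ of a star with center $u$. Then $j+1$ vehicles of the star enter it together and can form $\lfloor(j+1)/2\rfloor\ge j/2$ pairs. The stars are disjoint and carry at least half the weight $W(F)$ of the forest. The saving is therefore at least $\sigma W(F)/4$.

Put $M=\sum_eC_e\max\{m_e-1,0\}$, so that $U\le\sigma M$.

(a) Take any nonempty set of vehicles and cut their routes into legs. By Proposition 1, the cover numbers of the legs of some vehicle $v$ sum to at most $c_0qk^2$. Legs of one route are arc-disjoint, so the covering legs belong to other vehicles.

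A covering leg of vehicle $u$ covers a common subpath of cost at most $W_{uv}$. Hence the arcs that $v$ shares within the set cost at most $c_0qk^2\max_uW_{uv}$ in total. This total is exactly the decrease in $M$, computed for the set, when $v$ is removed.

If the total is positive, join $v$ to a maximizing $u$. Then remove $v$ and repeat. Starting from all vehicles, this builds a forest of weight at least $M/(c_0qk^2)$, which proves (a).

(b) If $q=1$, then $\sum_{u<v}W_{uv}=\sum_eC_e\binom{m_e}{2}\ge M$. A uniformly random spanning tree of the complete graph on the vehicles contains each pair with probability $2/n$. Hence $W(F)\ge2M/n$. ∎

## Appendix B Supplement of Section 3

### B.1 Independent Travel Times

**Lemma 2.** Suppose that some arcs are marked, each lying on exactly two routes. Let $E_0$ be a set of roads, each used by one vehicle only, such that every route uses a road of $E_0$ between any two of its marked arcs. Suppose that the travel times of the roads in $E_0$ are linearly independent over $\mathbb Q$ modulo the span of the other travel times. If every vehicle stops at most $s$ times, then at most $(s+1)n-1$ marked arcs carry a platoon.

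*Proof.* Cut the routes at the stops into at most $(s+1)n$ runs. Form a multigraph on the runs, with one edge for each marked arc that carries a platoon.

Suppose that this multigraph has a cycle, possibly of length two. Consider the times at which the marked arcs of the cycle are entered. Their consecutive differences sum to zero, and each is plus or minus the travel time along part of one run. That part contains a road of $E_0$ that occurs in no other term, contradicting independence. So the multigraph is a forest. ∎

The independence condition can always be met by an arbitrarily small perturbation.

### B.2 Proof of Theorem 2

We first construct the instance for $q=1$. Let $Z=\{0,\dots,K-1\}^2$. There is one *eastbound* and one *northbound* vehicle for each $z\in Z$.

**Step 1: Bands and cells.** A *band* is a triple $\mathcal A=(A,\alpha,\beta)$, where $A\subseteq Z$ and $\alpha,\beta$ form a basis of $\mathbb Z^2$. We require each of the sets $\alpha\cdot A$ and $\beta\cdot A$ to lie in an interval of length $K-1$. Each thus has at most $K$ elements.

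To split a band, put $\gamma=\alpha+\beta$. Let $A_0$ consist of those $z\in A$ for which $\gamma\cdot z$ is at most the midpoint of the range of $\gamma\cdot A$, and let $A_1=A\setminus A_0$. An empty set has two empty halves. The range has length at most $2(K-1)$, so
$$\mathcal A_j^0=(A_j,\alpha,\gamma),\qquad \mathcal A_j^1=(A_j,\gamma,\beta)\qquad(j=0,1)$$
are again bands.

If $|A|\ge2$ and one half equals $A$, then $\gamma\cdot z$ is constant on $A$. The next splitting vector is independent of $\gamma$, so the next split is proper. After $H=2K^2$ splits, every set therefore has at most one element.

A *cell* is a pair $(\mathcal A,\mathcal B)$ of bands, one eastbound and one northbound. In the root cell, both bands are $(Z,(1,0),(0,1))$. A cell of depth less than $H$ has four children, and the child in column $i$ and row $j$ is $(\mathcal A_j^i,\mathcal B_i^j)$. Cells of depth $H$ are leaves. Every eastbound–northbound pair of vehicles belongs to exactly one leaf.

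**Step 2: The planar network.** Draw each cell as a square. Its west side has a node, called a *port*, for each value in $\alpha\cdot A$. Its east side has a port for each value in $\beta\cdot A$. Values increase upward. The northbound band gives south and north ports in the same way, with values increasing to the right.

Place the children as a $2\times2$ array of disjoint equal squares strictly inside the parent, with column 0 on the left and row 0 at the bottom. Add straight segments of two kinds.

- Join each outward-facing port of a child to the parent's port of the same value on that side. This gives four *outer connectors*.
- Join facing ports of adjacent children that have the same value. This gives four *inner connectors*.

The connectors occupy four trapezoids and four rectangles with disjoint interiors. Segments ending at the same child do not cross. Hence crossings occur only in outer connectors, and each involves exactly two segments. Make every crossing a node.

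In a leaf containing a vehicle, draw a *central road* $uv$, with $v$ northeast of $u$. Join the west and south ports, if present, to $u$. Join $v$ to the east and north ports, if present. Call these roads *ramps*. Each ramp will be used by one vehicle only.

The network is planar and has maximum degree at most four. An eastbound vehicle $z\in A_j$ enters a cell at the port of value $\alpha\cdot z$, passes through the two children in row $j$, and leaves at the port of value $\beta\cdot z$. In a leaf it uses the central road. Northbound routes are defined symmetrically. Exactly $K^4$ central roads carry two vehicles, both in the same direction.

**Step 3: Treewidth.** Use the tree of cells. The bag of a nonleaf cell holds its own ports and those of its children, which number at most $20K$. The bag of a leaf holds its at most six nodes.

It remains to cover the outer connectors. Each has at most $3K$ ports and $2K$ segments. Sweep its crossings in the direction of travel. For each crossing, form a bag holding all ports of the connector, that crossing, and the most recent earlier crossing on every segment. Attach this path of bags, each of size at most $5K+1$, to the bag of the cell. The result is a tree decomposition of width less than $20K$.

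**Step 4: Order of eastbound routes.** In the drawing, the eastbound route of $z$ is the graph of a function $g_z$. We claim that $\operatorname{sgn}(g_z-g_{z'})$ is monotone across every cell containing both $z$ and $z'$.

We use induction from the leaves, where the claim is trivial. Put $a=\alpha\cdot(z-z')$ and $b=\beta\cdot(z-z')$.

Suppose that $z$ and $z'$ lie in the same half. The sign is constant across each connector. Across the two children it moves monotonically from $\operatorname{sgn}a$ to $\operatorname{sgn}(a+b)$, and then to $\operatorname{sgn}b$. The middle value lies between the other two, so the claim holds.

Suppose instead that $z\in A_1$ and $z'\in A_0$. The sign is positive between the west and east connectors, and $g_z-g_{z'}$ is affine across each of them. Since $a+b>0$, at least one of $a,b$ is positive. The sign therefore changes in at most one of the two connectors, and the claim holds again.

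The same argument applies to northbound routes.

**Step 5: Primary lengths.** Connector roads may carry many vehicles, so we need their lengths to be negligible. To arrange this, we give every node a label $(X,Y)\in\mathbb R^2$, unrelated to its position in the drawing.

Give the root the center $(0,0)$. If a cell of depth $d$ has center $o$, give its child in column $i$ and row $j$ the center $o+3^{-d-1}(2i-1,2j-1)$. Put $\delta=3^{-H}/2$, and assign labels as follows.

- The root's west, east, south, and north ports get $(-1,0)$, $(1,0)$, $(0,-1)$, and $(0,1)$, respectively.
- All nodes of an outer connector get the label of the parent's ports on that side.
- All nodes of an inner connector get the midpoint of the centers of its two children.
- In a leaf with center $o$, node $u$ gets $o-(\delta/2,\delta/2)$ and node $v$ gets $o+(\delta/2,\delta/2)$.

In a cell of depth $d$, the displacements from the west label to the center and from the center to the east label both satisfy
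$$\Delta X-|\Delta Y|\ge3^{-d}.$$
Indeed, passing to a child loses at most $2\cdot3^{-d-1}$ at an inherited label, and an inner connector gives exactly $3^{-d-1}$. Since $\delta<3^{-H}$, eastbound ramps have $\Delta X>|\Delta Y|$. Symmetrically, northbound ramps have $\Delta Y>|\Delta X|$.

Give each road the length $w_0=\max\{|\Delta X|,|\Delta Y|\}$. Connector roads have length zero, and central roads have length $\delta$. Along an eastbound route $w_0=\Delta X$, so the route has length 2.

Every path with the same ends has length at least 2, and strictly more if it uses a northbound ramp. Hence every $w_0$-shortest path between these ends uses only roads of eastbound routes. The symmetric statement holds for northbound routes.

**Step 6: Breaking ties.** For a node $b$, let $\chi_z(b)$ be $1$, $0$, or $-1$ according as $b$ is drawn above, on, or below the eastbound route $R_z$. For a road $bb'$ of an eastbound route, put
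$$\phi(bb')=\sum_{z\in Z}|\chi_z(b)-\chi_z(b')|.$$
Define $\phi$ symmetrically on northbound routes. The two definitions overlap only on central roads, where both give zero.

By Step 4, every $\chi_{z'}$ is monotone along $R_z$. So $R_z$ minimizes the total variation of each $\chi_{z'}$ among paths on eastbound roads with the same ends. A path that visits a node outside $R_z$ has strictly greater variation of $\chi_z$. An eastbound road with both ends on $R_z$ belongs to $R_z$, again by monotonicity. Thus $R_z$ is the unique minimizer of $\phi$ among these paths.

For all small $\varepsilon>0$, every route is therefore the unique shortest simple path for $w_0+\varepsilon\phi$. Add a sufficiently small positive length to each connector road. Now all lengths are positive, every route is a leg, central roads have length $\delta$, and connector roads are as short as we wish.

**Step 7: Several legs.** Let $\mu=\lceil q/2\rceil$. The entry ports and the exit ports of the root occupy two disjoint intervals of its boundary. Place $\mu$ copies of the network in a row, each the mirror image of the preceding one, so that exits face exits and entries face entries alternately. Join each facing port to its mirror image by a *link* of small length $\eta>0$. Vehicles traverse odd copies forward and even copies backward.

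Planarity and the degree bound persist. Join consecutive tree decompositions through a bag containing the ports of both roots. This bag has size at most $8K$, so the width bound also persists.

If a path between two nodes of one copy uses a link, folding the copies onto that copy gives a strictly shorter walk. So the part of a route in each copy is still a leg. Each link is also a leg, since any other path between its ends uses another link and further roads. Every route thus has at most $2\mu-1\le q$ legs.

**Step 8: Savings.** Choose the small lengths so that all connector roads and links together have length at most $\delta/n$. Platooning on them saves at most $\sigma\delta$. Perturb the ramp lengths slightly, preserving all legs, so that Lemma 2 applies with $E_0$ the set of ramps. Let $C$, $T$, and $w$ equal the resulting lengths.

Mark the $\mu K^4$ central arcs that carry two vehicles. Then $U\ge\sigma\delta\mu K^4$. By Lemma 2, a schedule with at most $s$ stops per vehicle saves at most
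$$\sigma\delta\bigl(2(s+1)K^2-1\bigr)+\sigma\delta=2(s+1)K^2\sigma\delta\le\frac{4(s+1)}{qK^2}\,U.$$
This proves (a) and (b).

For (c), we show that the arcs used by the routes form an acyclic digraph. In a forward copy, ramps and central arcs increase $X+Y$, while connector arcs preserve it. A cycle of connector arcs would be entirely eastbound or entirely northbound, which the drawing excludes. Backward copies are then acyclic as well, and links lead only to the next copy.

Process the nodes in topological order, and hold the vehicles at each node until all vehicles using it have arrived. Every arc then carries a single platoon, and the saving is $U$. ∎

### B.3 Proof of Proposition 2

For $0\le i,j<m$, take the grid nodes $u_{ij}=(2i+j,j)$ and $v_{ij}=(2i+j+1,j)$. Take the *short* edges $u_{ij}v_{ij}$, and the *long* edges $v_{ij}u_{i+1,j}$ and $v_{ij}u_{i,j+1}$ wherever these are defined. This subgraph of the $3m\times3m$ grid has maximum degree at most three, so $G$ contains a subdivision of it.

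Give each subdivided short edge total length $\delta=1/(2m)$ and each subdivided long edge total length 1. Give every other road of $G$ length $2m$. Route one vehicle along each row, from $u_{0j}$ to $v_{m-1,j}$, and one along each column, from $u_{i0}$ to $v_{i,m-1}$.

Each route has length less than $m$. Any other path with the same ends uses at least $m+1$ long edges or a road of length $2m$. So the routes are unique shortest paths.

Each short edge carries two vehicles and each long edge carries one, so $U=m^2\sigma\delta$. Perturb the roads on the long edges, and mark the first arc of each short edge. Without stops, two vehicles can platoon on part of a short edge only if they enter it together. Lemma 2 then gives $S\le(2m-1)\sigma\delta\le2U/m$. ∎
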